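# A Short Proof That Sufficient Algorithms Are Optimal among Nondegenerate Root Finding Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen's 1970 thesis shows that algorithms which step to a root of an interpolant are optimal for their data, when speed is measured by his uniform power. A short proof is given here for simple roots of smooth scalar functions and one-point data with finite memory. The competing algorithm is assumed to satisfy a nondegeneracy condition. This condition holds automatically when the class of functions is closed under certain polynomial perturbations, and an example shows that it cannot be omitted in general.

A separate short argument gives the $N$-step quadratic convergence of restarted conjugate gradient algorithms on $R^N$. It assumes exact line searches and a bounded, uniformly positive definite Hessian which is Lipschitz at the minimum.

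## I. Introduction

The orders of interpolatory root finding algorithms were computed by Ostrowski [9] and Traub [13]. Cohen [2] asked whether another algorithm using the same data can be faster. Since old data can be hidden in the digits of an iterate, he introduced a notion of *uniform power* which gives no credit for such encoding. His main result, Theorem (22) of [2], is that under this notion the interpolatory, or *sufficient*, algorithms are optimal. Brent, Winograd and Wolfe [1], Woźniakowski [14] and Colbrook [4] later proved optimality theorems for other notions of order, which we do not treat.

The classical way to find the order of an algorithm with memory is to derive a difference equation for the logarithms of the errors and study its solutions. Cohen also prepares a root perturbation lemma, his (12), which is proved in an appendix. We need neither tool. The definition of uniform power already supplies a sequence of errors with $e_{k+1}\asymp e_k^{\,p}$. Along it, the roots of two functions with the same data differ by at most a constant times an explicit power $e_k^{\,s(p)}$. Optimality then reduces to comparing $p$ with $s(p)$, and the same estimate does the work of the perturbation lemma.

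The ingredients are old. The use of Rolle's theorem is the classical one, found also in Cohen's Lemma (17), and is written out below. Comparing two functions with the same data is the common idea of [1], [2], [4] and [14]. Substituting $e_{k+1}\approx e_k^{\,p}$ is a familiar heuristic for the secant method, which Cohen's definition makes rigorous.

One limitation should be stated. The copy of [2] from which I worked breaks off inside the statement of Theorem (22), just before its side conditions on the two algorithms. I therefore could not compare those conditions, or the proof that follows them, with mine. Theorem (8) below imposes no side condition on the sufficient algorithm and drops Cohen's bound on the $q$th derivative. It asks only that the competitor be nondegenerate, and Example (10) shows that the conclusion can fail otherwise.

Part III is independent of Part II. It proves the restarted conjugate gradient theorem of the thesis, published as [3].

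## II.1 Notation

Let $\mathcal F\subset C^\infty(R)$ be a class of functions. Each $f\in\mathcal F$ has a root $\alpha(f)$ with $Df(\alpha(f))\ne0$. Fix integers $n\ge0$ and $\gamma_0,\dots,\gamma_n\ge1$, and put $q=\sum_j\gamma_j$.

(i) $\underline x_k=(x_k,\dots,x_{k-n})$ is the tuple of nodes at step $k$. As in [2], the nodes are distinct.

(ii) The data $d(f,\underline x_k)$ consist of the nodes and the numbers $D^if(x_{k-j})$ for $0\le j\le n$ and $0\le i<\gamma_j$.

(iii) $a_k\lesssim b_k$ means that $a_k\le Cb_k$ for some constant $C$ and all large $k$. We write $a_k\asymp b_k$ when this holds in both directions.

(iv) For $t>0$ let
$$s(t)=\sum_{j=0}^n\gamma_j\,t^{-j}.$$
The function $t-s(t)$ is continuous, strictly increasing, nonpositive at $t=1$, and unbounded above. Its unique zero is denoted by $\rho$. For example, $\rho=2$ for Newton data and $\rho=(1+\sqrt5)/2$ for secant data.

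## II.2 Algorithms and Uniform Power

The definitions in this section are Cohen's. The words *admissible*, *defect* and *extremal* are introduced for brevity.

**(1) Definition:** An *algorithm* is a map $\Phi$ from data to $R$ with the following property. For each $f\in\mathcal F$, the iteration $x_{k+1}=\Phi(d(f,\underline x_k))$, when started in a suitable neighborhood of $\alpha(f)$, stays there and converges to $\alpha(f)$. Such a sequence is a *solution sequence* on $f$.

**(2) Definition:** Let $\{z_k\}$ be a solution sequence on $h$, and let $\alpha=\alpha(h)$. A sequence $\{g_k\}$ in $\mathcal F$ is *admissible* if:

(a) $d(g_k,\underline z_k)=d(h,\underline z_k)$;

(b) for each $\varepsilon>0$ there is a neighborhood of $\alpha$ on which $|g_k-h|+|Dg_k-Dh|<\varepsilon$ for all large $k$;

(c) $D^jg_k(\xi_k)$ converges for each $j\ge1$ and each choice of points $\xi_k$ in the convex hull $co(\underline z_k,\alpha)$.

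Interlacing two choices of $\xi_k$ shows that the limit in (c) does not depend on the choice. The *defect* of $\{g_k\}$ is
$$\Delta=D^qh(\alpha)-\lim_k D^qg_k(\alpha).$$

**(3) Definition:** $\Phi$ has *uniform power* $p\ge1$ if:

(i) every solution sequence on every $f\in\mathcal F$ satisfies $|x_{k+1}-\alpha(f)|\lesssim|x_k-\alpha(f)|^p$;

(ii) there is an *extremal pair*, that is, a function $h$ and a solution sequence $\{z_k\}$ on $h$ whose errors $e_k=|z_k-\alpha(h)|$ are positive and satisfy $e_{k+1}\asymp e_k^{\,p}$;

(iii) for every extremal pair and every admissible $\{g_k\}$, there are roots $\beta_k\to\alpha(h)$ of $g_k$ such that $|z_{k+1}-\beta_k|\lesssim|z_k-\beta_k|^p$.

**(4) Remark:** In (iii) we have made explicit that the roots are those near $\alpha(h)$, as in Cohen's Remark (11). Distant roots would satisfy the inequality trivially.

## II.3 Sufficient Algorithms

**(5) Definition** (Cohen): A class $\hat{\mathcal F}\subset\mathcal F$ is *sufficient* if each $d(f,\underline x)$ is the data of exactly one member $\hat f_{\underline x}$ of $\hat{\mathcal F}$, and the following hold:

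(i) $\hat f_{\underline x}$ depends continuously on $\underline x$ in the pointwise sense, and extends by limits to coincident nodes;

(ii) $(\hat f_{\underline x}-f)(y)$ and $D(\hat f_{\underline x}-f)(y)$ tend to zero as $y$ and all the nodes tend to $\alpha(f)$;

(iii) for each $j\ge1$, $D^j\hat f_{\underline x}(y)$ is continuous in $(\underline x,y)$ at the point where $y$ and all the nodes equal $\alpha(f)$.

An algorithm is *sufficient* if, for some such class, it always returns a root of $\hat f_{\underline x}$.

Write $\hat f$ for the limit function with all nodes at $\alpha(f)$. Along any solution sequence $\{z_k\}$ on $h$, the interpolants $\hat h_{\underline z_k}$ are admissible: (2a) holds by construction, (2b) by (5ii), and (2c) by (5iii). Their defect is $D^qh(\alpha)-D^q\hat h(\alpha)$.

**(6) Definition:** An algorithm with a uniform power is *nondegenerate* if at least one of its extremal pairs has an admissible sequence with nonzero defect.

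In particular, it is enough that $D^qh(\alpha)\ne D^q\hat h(\alpha)$ for one extremal pair. For polynomial interpolation of degree less than $q$, this reads $D^qh(\alpha)\neq0$.

## II.4 Optimality of Sufficient Algorithms

We first measure how far a root can move while the data stay fixed.

**(7) Lemma:** Let $(h,\{z_k\})$ be an extremal pair for an algorithm of uniform power $t$. Let $\{g_k\}$ be admissible with defect $\Delta$, and let $\beta_k\to\alpha=\alpha(h)$ be roots of $g_k$. Then $|\beta_k-\alpha|\lesssim e_k^{\,s(t)}$. If $\Delta\ne0$, then $|\beta_k-\alpha|\asymp e_k^{\,s(t)}$.

**Proof:** Put
$$w_k(y)=\prod_{j=0}^n(y-z_{k-j})^{\gamma_j},\qquad c_k=-g_k(\alpha)/w_k(\alpha).$$
The function $h-g_k-c_kw_k$ vanishes at $\alpha$, and to order at least $\gamma_j$ at $z_{k-j}$. This makes $q+1$ zeros, so by Rolle's theorem its $q$th derivative vanishes at some $\xi_k\in co(\underline z_k,\alpha)$. Hence, by (2c),
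$$q!\,c_k=D^q(h-g_k)(\xi_k)\to\Delta .$$

By the mean value theorem, $g_k(\alpha)=Dg_k(\eta_k)(\alpha-\beta_k)$ with $\eta_k\to\alpha$. By (2b), $Dg_k(\eta_k)\to Dh(\alpha)\neq0$. Finally, $e_{k+1}\asymp e_k^{\,t}$ gives $e_{k-j}\asymp e_k^{\,t^{-j}}$ for $0\le j\le n$. Therefore
$$|\beta_k-\alpha|\asymp|g_k(\alpha)|=|c_k|\prod_{j=0}^ne_{k-j}^{\gamma_j}\asymp|c_k|\,e_k^{\,s(t)}.\qquad\blacksquare$$

**(8) Theorem:** Let $\mathcal F$ and the data be as in II.1.

(a) If a sufficient algorithm $\hat\Phi$ has uniform power $\hat p$, then $\hat p\ge\rho$.

(b) If a nondegenerate algorithm $\Phi$ has uniform power $p$, then $p\le\rho$.

Thus $p\le\hat p$. If $\hat\Phi$ is itself nondegenerate, then $\hat p=\rho$.

**Proof:** (a) Take an extremal pair for $\hat\Phi$. The next iterate $z_{k+1}$ is a root of $\hat h_{\underline z_k}$, so Lemma (7) applies with $\beta_k=z_{k+1}$ and gives
$$e_k^{\,\hat p}\asymp e_{k+1}\lesssim e_k^{\,s(\hat p)} .$$
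Since $e_k\to0$, we get $\hat p\ge s(\hat p)$, that is, $\hat p\ge\rho$.

(b) Take an extremal pair for $\Phi$ and an admissible sequence with $\Delta\ne0$. Let $\beta_k$ be the roots given by (3iii). By Lemma (7), $|\beta_k-\alpha|\asymp e_k^{\,s(p)}$. Since $s(p)\ge\gamma_0\ge1$, this also shows that $|z_k-\beta_k|\lesssim e_k$. Hence
$$e_k^{\,s(p)}\asymp|\beta_k-\alpha|\le|z_{k+1}-\alpha|+|z_{k+1}-\beta_k|\lesssim e_k^{\,p}+|z_k-\beta_k|^p\lesssim e_k^{\,p}.$$
So $p\le s(p)$, that is, $p\le\rho$. $\blacksquare$

## II.5 Scope of the Theorem

The proof of the main theorem is complete. We now show when its hypothesis is automatic, and why it cannot simply be deleted.

**(9) Corollary:** Let $q\ge2$ and let $\Phi$ have uniform power $p$. Suppose that for some extremal pair and some $c\ne0$, the functions $h+cw_k$ belong to $\mathcal F$ for all large $k$. Then $p\le\rho$. In particular, if $\mathcal F$ contains every smooth function with a simple root, then no algorithm has uniform power greater than $\rho$.

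**Proof:** The functions $g_k=h+cw_k$ have the same data as $h$ at $\underline z_k$. They converge locally uniformly, with all derivatives, to $h(y)+c(y-\alpha)^q$. Since $q\ge2$, this limit has the same value and slope as $h$ at $\alpha$. So $g_k$ has a simple root for large $k$, and the sequence is admissible with defect $-c\,q!\neq0$. Apply (8b). $\blacksquare$

**(10) Example:** Let $\mathcal F$ consist of $h(x)=e^x-1$ and the nonconstant affine functions, with data $(x,f(x),Df(x))$. The affine functions form a sufficient class. The corresponding algorithm is Newton's, and it has uniform power $2$.

Let $\Phi$ return $x^4$ when the data are those of $h$. Otherwise let it return $a+(x-a)^3$, where $a$ is the Newton iterate. An affine function shares its data with $h$ at one point at most. So near the root, $\Phi$ satisfies $e_{k+1}=e_k^3$ on affine functions and $e_{k+1}=e_k^4$ on $h$.

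For the exponent $3$, every extremal pair therefore involves an affine function, and every admissible sequence eventually equals that function. Hence $\Phi$ has uniform power $3>2$. It is degenerate.

**(11) Remark:** The proof also covers maps from $R^N$ to $R^N$ when $n=0$ and $Df(\alpha(f))$ is invertible. Here $\Delta$ is a multilinear map, and "nonzero defect" must be read as $\Delta v^q\ne0$ for every $v\neq0$. Taylor's formula with (2c) and (2b) gives
$$-g_k(\alpha)=\tfrac1{q!}\Delta(\alpha-z_k)^q+o(e_k^q),\qquad g_k(\alpha)=(Dh(\alpha)+o(1))(\alpha-\beta_k).$$
These yield Lemma (7) with $s\equiv q$, and the proof of Theorem (8) is unchanged.

## III. Restarted Conjugate Gradient Algorithms

Cohen [2], [3] proved that $N$ conjugate gradient steps after a restart square the error. Related proofs are due to Polyak [11], McCormick and Ritter [8], and Lenard [7], whose smoothness assumption we adopt. The abstract of [2] also asserts this rate without restarts. We do not claim that version: Crowder and Wolfe [5] and Powell [12] showed that convergence can then be merely linear.

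The comparison with a quadratic goes back to the earlier proofs, and averaged Hessians appear in [10]. Our simplification is to observe that one step is a homogeneous map on a cone, so that a single compactness argument gives the whole perturbation estimate. Homogeneous maps on cones are used for a different algorithm in [15].

Let $f\in C^2(R^N)$ have its minimum at $\alpha$, and put $A=D^2f(\alpha)$. Assume that for all $x$,
$$mI\le D^2f(x)\le MI\quad(m>0),\qquad|D^2f(x)-A|\le L|x-\alpha|.\tag{12}$$
The second condition follows from the first, for some $L$, when $f\in C^3$.

Write $y_i=\nabla f(x_i)$ and $v_0=-y_0$. The point $x_{i+1}=x_i+t_iv_i$ minimizes $f$ on its line, and $v_{i+1}=-y_{i+1}+b_iv_i$. The Fletcher–Reeves, Polak–Ribière and Daniel coefficients are, respectively,
$$b=\frac{|y^+|^2}{|y|^2},\qquad b=\frac{\langle y^+,y^+-y\rangle}{|y|^2},\qquad b=\frac{\langle y^+,Hv\rangle}{\langle v,Hv\rangle},\tag{13}$$
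where $(y,v,y^+,H)=(y_i,v_i,y_{i+1},D^2f(x_{i+1}))$. Fix one of these formulas. If $y_i=0$, the iteration remains at $\alpha$ with $v_i=0$.

Let $S$ be the compact set of pairs $P=(B,H)$ of symmetric matrices with spectra in $[m,M]$. For $u=(y,v)$ with $y,v\ne0$, define $T(u,P)=(y^+,v^+)$ by
$$y^+=y-\frac{\langle y,v\rangle}{\langle v,Bv\rangle}Bv,\qquad v^+=-y^++bv,$$
and put $T(0,P)=0$. This map is homogeneous of degree one in $u$. It is smooth where $y,v\neq0$ and $B,H$ are positive definite. Finally, let
$$c=1+M/m,\qquad K_\kappa=\{(y,v):|y|\le|v|\le\kappa|y|\}.$$

**(14) Lemma:** Let $u,u'\in K_\kappa$ and $P,P'\in S$. Then $|y^+|\le c|y|$ and $T(u,P)\in K_{1+c\kappa}$. Moreover, for some $C=C(\kappa,m,M,N)$,
$$|T(u,P)-T(u',P')|\le C\big(|u-u'|+\max(|u|,|u'|)\,|P-P'|\big).$$

**Proof:** For the first two claims we may take $u\ne0$. We have $|y^+-y|\le(M/m)|y|$, so $|y^+|\le c|y|$. Each formula in (13) then gives $|b|\le c|y^+|/|y|$, the third because $|v|\ge|y|$. Since $y^+\perp v$, it follows that $|y^+|\le|v^+|\le(1+c\kappa)|y^+|$.

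For the inequality, scale so that $\max(|u|,|u'|)=1$. If both norms are at least $1/2$, the two arguments of $T$ lie in a fixed compact subset of the region where $T$ is smooth, and $T$ is Lipschitz on that subset. Otherwise $|u-u'|\ge1/2$, while the left side is bounded by the first part of the lemma. $\blacksquare$

**(15) Theorem:** Under (12), each of the three algorithms satisfies
$$|x_N-\alpha|\le C|x_0-\alpha|^2,\qquad C=C(m,M,L,N).$$
If the direction is reset to $-y_i$ every $r\ge N$ steps, then $x_i\to\alpha$, and $|x_{kr+N}-\alpha|\le C|x_{kr}-\alpha|^2$ for every $k$.

**Proof:** Let $B_i$ be the average of $D^2f$ over the segment $[x_i,x_{i+1}]$. Then $y_{i+1}=y_i+t_iB_iv_i$, and the line search gives $y_{i+1}\perp v_i$. So $u_i=(y_i,v_i)$ satisfies
$$u_{i+1}=T(u_i,P_i),\qquad P_i=(B_i,D^2f(x_{i+1}))\in S.$$

Define $u'_0=u_0$ and $u'_{i+1}=T(u'_i,(A,A))$. This is the conjugate gradient algorithm for a quadratic with Hessian $A$, started along the negative gradient. By the classical termination theorem [6], the three formulas then agree and the gradient vanishes within $N$ steps. Thus $u'_N=0$.

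Put $\varepsilon=|y_0|$. Since $u_0\in K_1$, Lemma (14) shows that for $i\le N$ both $u_i$ and $u_i'$ lie in $K_\kappa$, where $\kappa=1+c+\dots+c^N$, and have norm $O(\varepsilon)$. By (12),
$$m|x-\alpha|\le|\nabla f(x)|\le M|x-\alpha| .$$
Hence $|x_i-\alpha|=O(\varepsilon)$ for $i\le N$, and so $|P_i-(A,A)|=O(\varepsilon)$ for $i<N$. Lemma (14) now gives
$$|u_{i+1}-u'_{i+1}|\le C|u_i-u'_i|+O(\varepsilon^2)\qquad(i<N).$$
By induction $|y_N|\le|u_N-u_N'|=O(\varepsilon^2)$, which proves the first assertion.

With restarts, apply this estimate from each $x_{kr}$. The values $f(x_i)$ never increase, and the first step of each cycle lowers $f$ by at least $|y_{kr}|^2/2M$. So $y_{kr}\to0$, whence $f(x_i)\to f(\alpha)$ and $x_i\to\alpha$. $\blacksquare$
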